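# Minimal Measurement Settings for Shadow Estimation of Many Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows need $\Theta(d)$ measurement bases to estimate a typical normalized observable with constant variance, and $\Theta(d^2)$ bases to do so for all of them. We ask how many bases an arbitrary list of $M$ observables requires, and prove that the answer is $\Theta(d+\min\{\ln M,d\}^2)$. In prime-power dimensions we also find the constant. Over a wide range of parameters, the best squared shadow norm attainable with $m$ bases is asymptotically $\max\{3,1+\ell^2/m\}$, where $\ell=d(1-M^{-1/d})$. In particular, $d+1$ bases match a 3-design up to a sharp threshold at $\ln M\simeq\sqrt{2d}$. Underlying this law is a universality theorem: for a Haar-rotated observable, every state 2-design asymptotically reproduces the 3-design variance on all input states at once. We determine the exact stretched-exponential rate of the exceptions in fidelity estimation.

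---

*Introduction*—A classical shadow [1] turns each measurement outcome into an unbiased snapshot of a quantum state, and the same snapshots are reused for many observables. The number of copies grows only logarithmically with the number $M$ of observables. A second cost is the number of distinct measurement bases, each of which must be compiled and calibrated.

Two extremes of this cost are understood. A complete set of mutually unbiased bases (MUBs) uses $d+1$ bases and performs well on average, but its worst-case variance is of order $d$ [3–5]. Yang, Chen, and Zhu [2] proved that constant variance takes $\Theta(d^2)$ bases in the worst case and $\Theta(d)$ bases on average. For any state 2-design they bounded the mean squared shadow norm by $2\sqrt2+1$, and obtained an $O(d^{-2})$ tail bound for Haar-random fidelity targets. Their numerics lie close to the 3-design value 3. Reference [6] extends the worst-case lower bound to all unbiased snapshots and matches its order with shallow circuits. Reference [7] bounds shadow norms through the distance from a 3-design.

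An experiment usually lies between these extremes. Its observables form a finite, possibly enormous list, such as all stabilizer states, and they are not random. *How many bases are needed to serve an arbitrary list of $M$ observables?*

We answer this question in three steps. First, we prove a lower bound that holds even when the bases, their probabilities, and the snapshots are all tailored to the list. Second, we show that every 2-design behaves like a 3-design on typical observables, which replaces $2\sqrt2+1$ by the sharp value $3+o(1)$. Third, we find the exact size of the rare deviations from this behavior. Randomly rotated MUBs, chosen without looking at the list, then meet the lower bound.

*Preliminaries*—We work on $\mathbb C^d$. For a pure state we write $\psi=|\psi\rangle\langle\psi|$ and $\psi_0=\psi-I/d$. The operator norm is $\|\cdot\|$, and the Schatten norms are $\|\cdot\|_q$. Observables are traceless and Hermitian, and are *normalized* if $\|O\|_2\le1$.

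A *protocol* $\mathcal S$ consists of a rank-one POVM $\{a_i\phi_i\}_{i=1}^K$ and Hermitian snapshots $\hat\rho_i$ such that $\sum_i a_i\operatorname{tr}(\phi_iX)\hat\rho_i=X$ for all $X$. It *uses $m$ bases* if the POVM is a mixture, with arbitrary probabilities, of at most $m$ orthonormal bases. In that case $K\le md$. Define

$$A_{\mathcal S}(O)=\sum_i a_i[\operatorname{tr}(O\hat\rho_i)]^2\phi_i,\qquad \|O\|_{\mathcal S}^2=\|A_{\mathcal S}(O)\|.\tag{1}$$

The single-shot variance on input $\rho$ is $\operatorname{tr}[\rho A_{\mathcal S}(O)]-[\operatorname{tr}(\rho O)]^2$. For normalized $O$, the squared shadow norm in Eq. (1) is therefore within 1 of the largest variance. As in Refs. [1,2,6], all observables share the same snapshots. Estimators optimized separately for each observable [8] lie outside this model.

A state $t$-design is an ensemble $\mathcal E=\{\phi_i,w_i\}$ for which $\sum_iw_i\phi_i^{\otimes t}$ equals the Haar average. A 2-design defines a protocol with $a_i=dw_i$ and $\hat\rho_i=(d+1)\phi_i-I$. It satisfies

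$$A_{\mathcal E}(O)=d(d+1)^2\sum_iw_i[\operatorname{tr}(\phi_iO)]^2\phi_i,\qquad \|O\|_{\mathcal E}^2\le\operatorname{tr}A_{\mathcal E}(O)=(d+1)\|O\|_2^2.\tag{2}$$

There are 2-designs made of at most $7d$ bases in every dimension [2], and of $d+1$ MUBs in prime-power dimensions [9]. For a 3-design, $A_{\mathcal E}(O)$ equals [1]

$$A_*(O)=\frac{d+1}{d+2}\left(\|O\|_2^2I+2O^2\right).\tag{3}$$

Our figure of merit is

$$V(d,m,M)=\sup_{\mathcal L}\ \inf_{\mathcal S}\ \sup_{O\in\mathcal L}\|O\|_{\mathcal S}^2,\tag{4}$$

where $\mathcal L$ ranges over lists of at most $M\le\infty$ normalized observables and $\mathcal S$ over protocols using $m$ bases. The protocol is chosen after the list.

*Minimal protocols for $M$ observables*—We begin with the obstruction, which already arises for fidelities.

**Proposition 1.** *Suppose $0\le\alpha\le1-1/d$. For any protocol with at most $K$ outcomes, the inequality*

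$$\|\psi_0\|_{\mathcal S}^2\ge\left(1-\frac3d\right)\left[(1-\alpha)^2+\frac{\alpha^2d^3}{K}\right]\tag{5}$$

*holds on a set of pure states of Haar measure at least $(1-\alpha)^{d-1}/(2d^5)$. For large $d$, one list of at most $d^{11}(1-\alpha)^{-d}$ states contains such a state for every protocol. Another list, of at most $d^6$ states, contains for every protocol a state with $\|\psi_0\|_{\mathcal S}^2\ge3-O(1/d)$.*

Proofs are given in the Supplemental Material. For $\alpha$ near 1, Eq. (5) becomes the worst-case bound of Refs. [2,6]. Our main result shows that this whole family of bounds is tight.

**Theorem 1.** *Let $\ell=d(1-M^{-1/d})$, so that $\ell=\Theta(\min\{\ln M,d\})$.*

*(a) Suppose $m\ge7d$, or $d$ is a prime power and $m\ge d+1$. Then, with universal constants,*

$$V(d,m,M)=\Theta\!\left(1+\ell^2/m\right).\tag{6}$$

*(b) Let $d\to\infty$ through prime powers, with $m$ a positive multiple of $d+1$ and $M\ge d^6$. If $\ln M=o(d)$ or $m=o(d^2/\ln d)$, then*

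$$V(d,m,M)=[1+o(1)]\max\left\{3,\ 1+\frac{\ell^2}{m}\right\}.\tag{7}$$

*For any list, a uniform mixture of $m/(d+1)$ independently Haar-rotated complete sets of MUBs achieves this bound with probability $1-o(1)$.*

Informational completeness requires $d+1$ bases, so a constant shadow norm costs $\Theta(d+\min\{\ln M,d\}^2)$ bases. By part (b), $d+1$ bases achieve $3+o(1)$ precisely when $\ln M\le[1+o(1)]\sqrt{2d}$. For $\sqrt d\ll\ln M\ll d$, the value $3+o(1)$ costs $[\frac12+o(1)]\ln^2M$ bases. At $M=\infty$, Eq. (7) shows that the lower bound of Ref. [2] has the correct leading constant when $m=o(d^2/\ln d)$.

The formula has a simple explanation. A list of $M$ targets can be spread so that every measurement vector $\phi$ has fidelity about $\ell/d$ with some target. On input $\phi$, the outcome $\phi$ has probability $1/m$ and returns an estimate of about $\ell$. This adds $\ell^2/m$ to a background of 1. The value 3 arises on a different input, the target itself. For $\ell\ll d$ the two inputs are nearly orthogonal, so the two contributions compete and do not add.

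*Universality of 2-designs*—For the upper bound we must show that nothing else goes wrong. We first compare an arbitrary 2-design with a 3-design.

**Theorem 2.** *Suppose $\mathcal E$ is a state 2-design, $O$ is normalized, and $O_U=UOU^\dagger$ with $U$ Haar random. There is a universal constant $C$ such that, for all $q\ge2$,*

$$\mathbb E\,\|A_{\mathcal E}(O_U)-A_*(O_U)\|_q^q\le d^3\left(Cq^2/\sqrt d\right)^q.\tag{8}$$

*In particular, $\mathbb E\|A_{\mathcal E}(O_U)-A_*(O_U)\|=O(d^{-1/2}\ln^2d)$, and*

$$\mathbb E\,\|O_U\|_{\mathcal E}^2=\|O\|_2^2+2\|O\|^2+O(d^{-1/2}\ln^2d).\tag{9}$$

The operator norm of $A_{\mathcal E}-A_*$ is the largest difference between the two variances over all inputs, including inputs that depend on $U$. The third frame potential, which enters the bounds of Ref. [2], thus has no effect at leading order.

Next we describe the deviations. Let $\mathcal E^{(k)}$ be the uniform mixture of $U_1^\dagger\mathcal E,\dots,U_k^\dagger\mathcal E$, where the $U_j$ are independent Haar unitaries. It is again a 2-design.

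**Theorem 3.** *For every $\epsilon>0$ there are $d_0,c_\epsilon>0$ with the following property. Suppose $\mathcal E$ is a state 2-design in dimension $d\ge d_0$, $1\le k\le d^2$, $\|O\|_2=1$, and $\tau\ge1$. Put $\lambda=\tau^2/(kd)$. With probability at least $1-e^{-\tau}$, there is an operator $\Gamma\ge0$ such that*

$$\left\|A_{\mathcal E^{(k)}}(O)-I-2O^2-\Gamma\right\|\le\epsilon(1+\lambda),\qquad\operatorname{tr}\Gamma\le\lambda\|O\|^2.\tag{10}$$

*If $\tau\le c_\epsilon d$, then with the same probability*

$$\|O\|_{\mathcal E^{(k)}}^2\le1+\max\{2,\lambda\}\|O\|^2+\epsilon(1+\lambda).\tag{11}$$

*Fidelity estimation*—Proposition 1 and Theorem 3 together determine how rare the hard targets are.

**Proposition 2.** *Fix $s>3$ and let $\psi$ be Haar random. Uniformly over state 2-designs, as $d\to\infty$,*

$$\Pr\left\{\|\psi_0\|_{\mathcal E}^2>s\right\}\le\exp\left\{-[1+o(1)]\sqrt{(s-1)d}\right\}.\tag{12}$$

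*Equality holds for 2-designs with $[1+o(1)]d^2$ elements, including complete sets of MUBs and symmetric informationally complete ensembles.*

The polynomial tail of Ref. [2], which applies above $\sqrt{48}-1$, is thus replaced by the exact exponent at every level above 3.

*Summary and outlook*—The average-case and worst-case costs of shadow estimation are the ends of one trade-off, $V=\Theta(1+\ell^2/m)$. Lists of size $e^{O(\sqrt d)}$ are served by $O(d)$ bases, and $\Omega(d^2)$ bases become necessary only for lists of size $e^{\Omega(d)}$. For $n$ qubits and $M=2^{\operatorname{poly}(n)}$, the Haar rotation can be replaced by one fixed circuit of polynomial size (End Matter).

The sharp statements are asymptotic, and we have not optimized their error terms. Outside the range of Theorem 1(b), notably when $m=\Theta(d^2)$ and $\ln M=\Omega(d)$, we determine the order of $V$ but not its constant.

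## End Matter

*Appendix A: Explicit ensembles with between $d$ and $d^2$ bases*—For very long lists, Theorem 1(a) uses a variant of the cubic phase ensembles of Ref. [2] in which the cubic phase is rounded. Choose a prime $p$ with $\max\{d,5\}\le p\le3d$ and an integer $1\le k\le p$. Let $h(x)=\lfloor k\,(x^3\bmod p)/p\rfloor$ and $\omega_N=e^{2\pi\mathrm i/N}$, and define

$$|\phi_{abc}\rangle=\frac1{\sqrt d}\sum_{x=0}^{d-1}\omega_{3d}^{ax}\,\omega_p^{bx^2}\,\omega_{3k}^{c\,h(x)}|x\rangle,\qquad(a,b,c)\in\mathbb Z_{3d}\times\mathbb Z_p\times\mathbb Z_{3k}.\tag{13}$$

Fixing $b$, $c$, and $a\bmod3$ gives an orthonormal basis. Following Ref. [2], we mix this uniform ensemble equally with its Fourier transform and use the canonical snapshots $\mathcal M^{-1}(\phi)$, where $\mathcal M(X)=d\,\mathbb E[\operatorname{tr}(\phi X)\phi]$.

**Proposition 3.** *This protocol uses $18kp$ bases and satisfies $\|O\|_{\mathcal S}^2\le60p/k$ for every normalized $O$.*

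*Appendix B: Rotation by a single efficient circuit*—A $\delta$-approximate unitary $t$-design is an ensemble whose $t$-fold twirl is within $\delta$ of the Haar twirl in diamond norm.

**Proposition 4.** *Suppose $\mathcal E$ is a state 2-design, $\mathcal L$ is a list of $M$ normalized observables, and $q=8\lceil\log_dM\rceil+32\le d^{1/8}$. Draw $U$ from a $d^{-8q}$-approximate unitary $2q$-design. With probability at least $1-2/d$,*

$$\max_{O\in\mathcal L}\|A_{U^\dagger\mathcal E}(O)-A_*(O)\|\le Cd^{-1/8}.\tag{14}$$

On $n$ qubits, local random circuits of size $\operatorname{poly}(n,q)$ form such designs [10]. Hence, for large $n$, one polynomial-size circuit followed by $d+1$ MUBs reproduces the 3-design variance, up to $O(d^{-1/8})$, for all stabilizer targets and all inputs. This concerns the quantum circuit; we make no claim about the cost of classical postprocessing.

## Supplemental Material

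Here we prove Theorems 1–3 and Propositions 1–4. The letters $C,c$ denote positive universal constants whose values may change between lines. Subscripts indicate dependence on a parameter.

### S1. Standard tools

For a Haar-random state $\psi$, a projector $P$ of rank $r<d$, and Hermitian $X$,

$$\Pr\{\operatorname{tr}(P\psi)\ge u\}=\sum_{j<r}\binom{d-1}{j}u^j(1-u)^{d-1-j}\le d^r(1-u)^{d-r},\tag{S1}$$

$$\Pr\{|d\operatorname{tr}(X\psi)-\operatorname{tr}X|>t\|X\|_2\}\le3e^{-t/2}.\tag{S2}$$

The first formula is the tail of a beta distribution. For the second, it suffices to take $X$ traceless. Expanding $\mathbb E\psi^{\otimes q}$ in permutations gives $\mathbb E[d\operatorname{tr}(X\psi)]^q\le q!\|X\|_2^q$ for even $q$. Now apply Markov's inequality to $\cosh[d\operatorname{tr}(X\psi)/(2\|X\|_2)]$.

A *Ginibre matrix* has independent centered complex Gaussian entries of variance $1/d$. Distances between matrices are Hilbert–Schmidt distances. We use the following facts.

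**(F1) Gaussian matrices [11,12].** Let $G$ be a $d\times r$ Ginibre matrix. If a closed set $\mathcal G$ has probability at least $1/2$, then $\Pr\{\operatorname{dist}(G,\mathcal G)^2>t/d\}\le e^{-t}/2$. If $\eta>0$ is fixed and $r=o(d)$, then for large $d$ all singular values of $G$ lie in $[1-\eta,1+\eta]$, except with probability $e^{-c_\eta d}$.

**(F2) Haar unitaries [13].** A 1-Lipschitz function $f$ on $\mathrm U(d)^k$, with the $\ell_2$ product metric, obeys $\Pr\{f\ge\mathbb Ef+s\}\le e^{-cds^2}$. Consequently, if a closed set $\mathcal G\subset\mathrm U(d)$ has probability at least $1/2$, then $\Pr\{\operatorname{dist}(U,\mathcal G)^2>Ct/d\}\le e^{-t}$ for $t\ge1$.

**(F3) Noncommutative Khintchine inequality [14].** For $q\ge2$ and independent standard complex Gaussians $g_j$,
$$\mathbb E\Big\|\sum_jg_jX_j\Big\|_q^q\le(C\sqrt q)^q\left(\|X_{\rm row}\|_q^q+\|X_{\rm col}\|_q^q\right),$$
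where $X_{\rm row}$ and $X_{\rm col}$ are the block row and block column formed by the $X_j$.

**(F4) Nets for half-spaces [15].** For a probability measure on $\mathbb R^N$ and $0<\theta\le1/2$, there are at most $CN\theta^{-1}\ln(1/\theta)$ points of its support that meet every closed half-space of measure at least $\theta$.

**(F5) Carathéodory's theorem.** Any ensemble of pure states has the same third moment as an ensemble of at most $d^6$ states.

### S2. Proof of the lower bounds

**Lemma S1.** *Let $\psi$ be Haar random, conditioned on $\operatorname{tr}(\phi\psi)\ge\alpha$, where $\phi$ is pure and $\alpha<1$. For traceless Hermitian $D$,*

$$\mathbb E[\operatorname{tr}(D\psi)]^2\ge\alpha^2[\operatorname{tr}(D\phi)]^2+\frac{(1-\alpha)^2\|D\|_2^2}{d(d+1)}.\tag{S3}$$

*Proof.* Write an unconditioned Haar state as $|\psi'\rangle=\sqrt u|\phi\rangle+\sqrt{1-u}|\chi\rangle$, where $|\chi\rangle$ is uniform on the unit sphere of $\phi^\perp$ and independent of $u$. Then $\operatorname{tr}(D\psi')=y_1+y_2$, with
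$$y_1=u\langle\phi|D|\phi\rangle+(1-u)\langle\chi|D|\chi\rangle,\qquad y_2=2\sqrt{u(1-u)}\operatorname{Re}\langle\phi|D|\chi\rangle.$$
By Eq. (S1) with $r=1$, conditioning amounts to replacing $u$ by $\alpha+(1-\alpha)u$. Hence
$$\operatorname{tr}(D\psi)=\alpha\operatorname{tr}(D\phi)+(1-\alpha)y_1+f(u)y_2,\qquad f(u)\ge1-\alpha.$$
Under $|\chi\rangle\mapsto-|\chi\rangle$, the variable $y_1$ is even and $y_2$ is odd. Also $\mathbb Ey_1=0$. The three terms are therefore orthogonal in $L^2$. Finally, $\mathbb E(y_1^2+y_2^2)=\mathbb E[\operatorname{tr}(D\psi')]^2=\|D\|_2^2/[d(d+1)]$. ∎

*Proof of Proposition 1.* Let $D_i$ be the traceless part of $\hat\rho_i$, and put $\delta_i=\operatorname{tr}(\phi_iD_i)$. As in Refs. [2,6], we take the trace of the identity map $X\mapsto\sum_ia_i\operatorname{tr}(\phi_iX)D_i$ on traceless operators, obtaining $\sum_ia_i\delta_i=d^2-1$. Since $\sum_ia_i=d$, the Cauchy–Schwarz inequality gives

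$$\sum_ia_i\delta_i^2\ge\frac{(d^2-1)^2}{d},\qquad\sum_ia_i^2\delta_i^2\ge\frac{(d^2-1)^2}{K}.\tag{S4}$$

The second moment on input $\phi_i$ is
$$g_i(\psi)=\sum_ja_j\operatorname{tr}(\phi_i\phi_j)[\operatorname{tr}(D_j\psi)]^2\le\|\psi_0\|_{\mathcal S}^2.$$
Let $\bar g_i$ be its mean over the cap $\operatorname{tr}(\phi_i\psi)\ge\alpha$. Apply Lemma S1, keeping its first term only for $j=i$. Using $\|D_j\|_2^2\ge\delta_j^2$ and $\sum_ia_i\phi_i=I$, we find

$$\sum_i\frac{a_i}{d}\bar g_i\ge\frac{\alpha^2}{d}\sum_ia_i^2\delta_i^2+\frac{(1-\alpha)^2}{d^2(d+1)}\sum_ja_j\delta_j^2\ge\left(1-\frac1d\right)^2\left[\frac{\alpha^2d^3}{K}+(1-\alpha)^2\right].$$

Fix an $i$ for which $\bar g_i$ is at least this large. The second term of Eq. (S3), together with $|\operatorname{tr}(D_j\psi)|\le\|D_j\|_2$, gives the pointwise bound
$$0\le g_i\le\frac{d(d+1)}{(1-\alpha)^2}\,\bar g_i\le2d^4\bar g_i.$$
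So $g_i\ge(1-1/d)\bar g_i$ on at least a fraction $1/(2d^5)$ of the cap. The cap has measure $(1-\alpha)^{d-1}$, which proves the first claim.

The set $\{g_i\ge(1-1/d)\bar g_i\}$ is a half-space in the variable $\psi\otimes\psi\in\mathbb R^{d^4}$. By (F4), at most $Cd^{10}(\ln d)(1-\alpha)^{-d}$ states meet every half-space of this measure. This proves the second claim.

For the last claim, take a 3-design with at most $d^6$ states, which exists by (F5). Averaging over it gives

$$\mathbb E\operatorname{tr}[\psi A_{\mathcal S}(\psi_0)]=\sum_ja_j\frac{\|D_j\|_2^2+2\operatorname{tr}(\phi_jD_j^2)}{d(d+1)(d+2)}\ge\frac{3\sum_ja_j\delta_j^2}{d(d+1)(d+2)}\ge3-O(1/d).\qquad∎$$

### S3. Proof of Theorem 2

The proof combines three known techniques: Gaussian comparison through the polar decomposition [16], decoupling [17], and iteration of the Khintchine inequality [18]. The 2-design property makes all lower-order terms vanish and bounds the matrices that remain.

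Let $\nu$ be the signed measure $\mathcal E-\mathrm{Haar}$. It annihilates polynomials of degree at most two in the projector $\phi$. For an operator $X$ on two copies, define
$$B(X)=d(d+1)^2\int\operatorname{tr}(\phi^{\otimes2}X)\,\phi\,d\nu(\phi).$$
The operator to be bounded is $B(O_U^{\otimes2})$.

*Step 1: Gaussian comparison.* The value $B(X)$ depends only on the compression of $X$ to the symmetric subspace, and $B(Y\otimes I)=0$ for every $Y$. Hence $B=B\circ\Pi$, where $\Pi$ is the orthogonal projection onto operators that are supported on the symmetric subspace and have zero partial trace. Under unitary conjugation, the operators on the symmetric subspace split into three inequivalent irreducible components. The range of $\Pi$ is one of them.

Write a $d\times d$ Ginibre matrix as $G=US$ with $S=(G^\dagger G)^{1/2}$. Then $U$ is Haar random and independent of $S$. The map $\Psi(X)=\mathbb E[S^{\otimes2}XS^{\otimes2}]$ commutes with unitary conjugation and with compression to the symmetric subspace. Schur's lemma gives $\Pi\Psi=\kappa\Pi$, so

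$$\mathbb E\left[B\big((GOG^\dagger)^{\otimes2}\big)\,\middle|\,U\right]=\kappa B(O_U^{\otimes2}).\tag{S5}$$

Testing on $|11\rangle\langle22|$ yields $\kappa=\mathbb E[S_{11}^2S_{22}^2]>0$. To bound $\kappa$ uniformly, use $2s\ge3s^2-s^4$ for $s\ge0$, together with $\mathbb E\operatorname{tr}S^2=d$ and $\mathbb E\operatorname{tr}S^4=2d$. These give $\mathbb E\operatorname{tr}S\ge d/2$. Since $\mathbb ES_{11}^2\le1$,
$$d^2/4\le\mathbb E(\operatorname{tr}S)^2\le d+d(d-1)\sqrt\kappa.$$
Thus $\kappa\ge1/64$ for $d\ge7$, and $\kappa\ge c$ for all $d\ge2$.

*Step 2: Decoupling.* Take independent Ginibre matrices $G_1,\dots,G_4$, and put
$$G=\tfrac12\textstyle\sum_aG_a,\qquad F=B(G_1OG_2^\dagger\otimes G_3OG_4^\dagger).$$
Then $G$ is Ginibre and $G_a=G/2+R_a$. The $R_a$ are jointly Gaussian and independent of $G$, and their mutual covariances are multiples of the Ginibre covariance.

Average over the $R_a$ by Wick's formula. Each nonzero contraction joins a factor $\langle\phi|$ to a factor $|\phi\rangle$ and replaces them by $\langle\phi|\phi\rangle=1$. The remaining integrand has degree at most two in $\phi$, so $\nu$ annihilates it. Therefore

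$$\mathbb E[F\,|\,G]=\tfrac1{16}B\big((GOG^\dagger)^{\otimes2}\big).\tag{S6}$$

By Eqs. (S5) and (S6) and Jensen's inequality, $\mathbb E\|B(O_U^{\otimes2})\|_q^q\le C^q\,\mathbb E\|F\|_q^q$.

*Step 3: Flattenings.* The matrix $F$ is linear in each of $G_1,\bar G_2,G_3,\bar G_4$. Four applications of (F3) give

$$\mathbb E\|F\|_q^q\le(Cq^2/d^2)^q\sum_{J}\|F_J\|_q^q.\tag{S7}$$

Here $J$ runs over the 16 ways of assigning the index pair of each Gaussian matrix to the rows or to the columns. Up to a reordering of rows and columns,
$$F_J=N_J\otimes O'\otimes O'',\qquad N_J=d(d+1)^2\int u(\phi)v(\phi)^{\mathsf T}d\nu(\phi).$$
Each of $O',O''$ is $O$, $O^{\mathsf T}$, or $O$ reshaped as a vector, and so has Schatten $q$-norm at most 1. The vectors $u,v$ are nonempty tensor products that share between them three factors $|\phi\rangle$ and three factors $|\bar\phi\rangle$.

Consider an average over either $\mathcal E$ or the Haar measure. Replacing all but one of the projectors in $uu^\dagger$ by the identity gives $\|\mathbb Euu^\dagger\|\le1/d$, and likewise for $v$. One of $u,v$ contains two factors of the same kind. Keeping those two improves its bound to $2/[d(d+1)]$. Hence
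$$\|\mathbb Euv^{\mathsf T}\|\le\|\mathbb Euu^\dagger\|^{1/2}\|\mathbb Evv^\dagger\|^{1/2}\le\sqrt2\,d^{-3/2}.$$
It follows that $\|N_J\|\le Cd^{3/2}$. Since $N_J$ has rank at most $d^3$, Eq. (S7) proves Eq. (8). The remaining claims follow by taking $q=\max\{2,\ln d\}$ and using Eq. (3). ∎

### S4. Proofs of results on large deviations

#### A. Auxiliary result on large estimator values

By (F5), we may assume that $\mathcal E$ has at most $d^6$ states. Write $x_i(X)=d\operatorname{tr}(\phi_iX)$. For Hermitian $X$ and a state $\rho$, the 2-design identity gives

$$\sum_iw_i[x_i(X)-\operatorname{tr}X]^2\le\|X\|_2^2,\qquad\sum_iw_ix_i(\rho)^2\le2.\tag{S8}$$

Set $T=d^{1/5}$ and split $(1+1/d)^{-2}A_{\mathcal E}(O_U)=\Lambda(U)+\Gamma(U)$, where

$$\Lambda(U)=d\sum_iw_i\min\{x_i(O_U)^2,T^2\}\phi_i,\qquad\Gamma(U)=d\sum_iw_i\left[x_i(O_U)^2-T^2\right]_+\phi_i.$$

Define
$$Z(U)=\sqrt{d\operatorname{tr}\Gamma(U)},\qquad H(U)=\|\Lambda(U)-I-2O_U^2\|.$$
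The next lemma supplies the sharp constant.

**Lemma S2.** *There is a universal $C_1\ge1$ with the following property. Fix $0<\epsilon\le1/2$, suppose $\|O\|_2=1$, and put $\gamma=\|O\|+C_1\epsilon$. For $d\ge d_0(\epsilon)$ and all $t\ge0$,*
$$\Pr\{Z(U)>\gamma t\}\le3e^{-t}.$$

*Proof.* Equation (S8) gives $Z\le d$, so we may assume $1\le t\le d/\epsilon$. Let $P$ be the spectral projector of $|O|$ on $(\epsilon,1]$. Its rank is $r\le\epsilon^{-2}$. The remainder $R=(I-P)O$ satisfies $\|R\|\le\epsilon$ and $|\operatorname{tr}R|=|\operatorname{tr}(PO)|\le1/\epsilon$. Moreover,

$$|x_i(O_U)|\le\|O\|\,x_i(UPU^\dagger)+|x_i(URU^\dagger)|.\tag{S9}$$

Put $L=\ln^2d$. We bound the two terms separately.

*First term (absent if $r=0$).* Let $G$ be a $d\times r$ Ginibre matrix. Each $x_i(GG^\dagger)$ is a sum of $r$ standard exponential variables, so the set $\{\max_ix_i(GG^\dagger)\le L\}$ has probability at least $1/2$. By (F1), except with probability $e^{-t}/2$, we can write $G=G_0+W$ with $G_0$ in this set and $\|W\|_2^2\le t/d$. Then
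$$x_i(GG^\dagger)\le(1+1/\epsilon)L+(1+\epsilon)x_i(WW^\dagger)\quad\text{for all }i.$$

The projector $Q$ onto the range of $G$ is distributed as $UPU^\dagger$ and is independent of $G^\dagger G$. The event $G^\dagger G\ge I/(1+\epsilon)$ has probability at least $1/2$ and implies $Q\le(1+\epsilon)GG^\dagger$. When both events occur, $Q$ has the following property: there is $Y_1\ge0$ with

$$\operatorname{tr}Y_1\le(1+\epsilon)^2t/d,\qquad x_i(Q)\le4L/\epsilon+x_i(Y_1)\quad\text{for all }i.\tag{S10}$$

This property depends on $Q$ alone. By independence, its failure probability is at most $2\cdot e^{-t}/2=e^{-t}$.

*Second term.* By Eq. (S2), at least half of all unitaries $U_0$ satisfy $|x_i(U_0RU_0^\dagger)|\le L$ and $x_i(U_0R^2U_0^\dagger)\le L$ for every $i$. By (F2), except with probability $e^{-t}$, we have $U=U_0+W'$ for such a $U_0$, with $\|W'\|_2^2\le Ct/d$. Expanding and applying the Cauchy–Schwarz inequality gives

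$$|x_i(URU^\dagger)|\le L+2\sqrt{L\,x_i(W'W'^\dagger)}+\epsilon\,x_i(W'W'^\dagger)\le2L/\epsilon+x_i(Y_2),\tag{S11}$$

where $Y_2=2\epsilon W'W'^\dagger$.

Now put $Y=\|O\|Y_1+Y_2\ge0$, so that $\operatorname{tr}Y\le(\|O\|+C\epsilon)t/d\le C/\epsilon$. For large $d$ we have $6L/\epsilon+\operatorname{tr}Y\le\epsilon T$. Equations (S9)–(S11) then give
$$|x_i(O_U)|\le\epsilon T+|x_i(Y)-\operatorname{tr}Y|.$$
Whenever $|x_i(O_U)|>T$, this implies $(1-\epsilon)|x_i(O_U)|\le|x_i(Y)-\operatorname{tr}Y|$. By Eq. (S8),
$$Z\le\frac{d\|Y\|_2}{1-\epsilon}\le\frac{d\operatorname{tr}Y}{1-\epsilon}\le\gamma t.\qquad∎$$

#### B. Proof of Theorem 3

It suffices to take $\epsilon\le1/2$ and obtain errors $C\epsilon(1+\lambda)$. Put $Z_j=Z(U_j)$, $H_j=H(U_j)$, and $\bar\Gamma=k^{-1}\sum_jU_j^\dagger\Gamma(U_j)U_j$. Then

$$\left\|(1+1/d)^{-2}A_{\mathcal E^{(k)}}(O)-I-2O^2-\bar\Gamma\right\|\le\frac1k\sum_jH_j,\qquad\operatorname{tr}\bar\Gamma=\frac1{kd}\sum_jZ_j^2.\tag{S12}$$

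*The truncated part.* Theorem 2 and Lemma S2 give
$$\mathbb EH\le Cd^{-1/2}\ln^2d+\mathbb EZ^2/d\le Cd^{-1/20}.$$
The function $\min\{y^2,T^2\}$ is $2T$-Lipschitz. By Eq. (S8), for every state $\rho$,
$$|\operatorname{tr}\rho[\Lambda(U)-\Lambda(U')]|\le2T\sum_iw_ix_i(\rho)\,|x_i(O_U-O_{U'})|\le CT\|U-U'\|_2.$$
Thus $k^{-1}\sum_jH_j$ is $CT/\sqrt k$-Lipschitz. By (F2), except with probability $e^{-\tau}/3$,

$$\frac1k\sum_jH_j\le Cd^{-1/20}+CT\sqrt{\frac{\tau}{kd}}\le Cd^{-1/20}(1+\lambda),\tag{S13}$$

where we used $\sqrt{\tau/(kd)}=\lambda^{1/4}(kd)^{-1/4}$.

*The large values.* Put $\zeta_j=(Z_j/\gamma-3\ln d)_+$. Lemma S2 gives $\mathbb Ee^{(1-\epsilon)\zeta_j}\le1+3/(\epsilon d^3)$. Since $k\le d^2$, the product of these expectations is at most 2 for large $d$. Except with probability $e^{-\tau}/3$, Markov's inequality therefore gives $\sum_j\zeta_j\le(\tau+2)/(1-\epsilon)$. On this event,

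$$\Big(\sum_jZ_j^2\Big)^{1/2}\le\gamma\left(3\sqrt k\ln d+\frac{\tau+2}{1-\epsilon}\right),\qquad\sum_jZ_j\le C(k\ln d+\tau).\tag{S14}$$

Hence $\operatorname{tr}\bar\Gamma\le\lambda\|O\|^2+C\epsilon(1+\lambda)$. Scaling $\bar\Gamma$ down, if necessary, to trace $\lambda\|O\|^2$ changes it by at most $C\epsilon(1+\lambda)$ in norm. With Eqs. (S12) and (S13), this proves Eq. (10).

*Near orthogonality.* Suppose $\tau\le\epsilon^2d/2$, and let $P$ be as in Lemma S2. The ensemble $\mathcal E^{(k)}$ has at most $d^8$ states. By Eq. (S1), all of them satisfy $\operatorname{tr}(P\phi)\le\epsilon^2$, except with probability $e^{-\tau}/3$. Since $\bar\Gamma$ is a nonnegative combination of these states, $\operatorname{tr}(P\bar\Gamma)\le\epsilon^2\operatorname{tr}\bar\Gamma$. Consequently
$$\|P\bar\Gamma\|\le\|P\bar\Gamma^{1/2}\|_2\,\|\bar\Gamma^{1/2}\|_2\le\epsilon\operatorname{tr}\bar\Gamma.$$
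Using also $O^2\le\|O\|^2P+\epsilon^2I$, we obtain
$$2O^2+\bar\Gamma\le2\|O\|^2P+(\operatorname{tr}\bar\Gamma)(I-P)+(2\epsilon^2+2\epsilon\operatorname{tr}\bar\Gamma)I.$$
Together with Eqs. (S12) and (S13), this proves Eq. (11). ∎

#### C. Proof of Proposition 2

For $3<s'<s$, apply Eq. (11) with $k=1$, $\tau=\sqrt{(s'-1)d}$, and sufficiently small $\epsilon$. The probability in Eq. (12) is then at most $e^{-\tau}$ for large $d$. Let $s'\uparrow s$.

For the converse, take $s''>s$ and apply Proposition 1 with $\alpha=\sqrt{(s''-1)/d}$ and $K=[1+o(1)]d^2$. The right side of Eq. (5) tends to $s''$, and the measure guaranteed there is $\exp\{-[1+o(1)]\sqrt{(s''-1)d}\}$. Let $s''\downarrow s$. ∎

### S5. Proofs of results in the End Matter

*Proof of Proposition 3.* Let $\chi_x=\sqrt d\langle x|\phi_{abc}\rangle$, regarded as a character of the parameter group. Distinct characters are orthonormal.

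For $x\ne y$, the character $\chi_x\bar\chi_y$ is nontrivial and determines $x-y$ and $x^2-y^2\bmod p$. It therefore determines $(x,y)$. On traceless operators, the channel of the ensemble (13) thus removes the diagonal and divides by $d$. The traceless diagonal subspaces of the computational and Fourier bases are orthogonal, so the mixed channel satisfies $\mathcal M\ge1/(2d)$. Hence $X=\mathcal M^{-1}(O)/d$ is traceless and $\|X\|_2\le2$.

On a pure input $v$, the second moment for the ensemble (13) equals

$$\mathbb E\,\Big|\sum_{x\ne y}\sum_z\bar v_zX_{yx}\,\chi_x\bar\chi_y\chi_z\Big|^2.\tag{S15}$$

The diagonal of $X$ has dropped out because $\operatorname{tr}X=0$. The terms with $z=y$ together have $L^2$ norm at most $\|X\|_2$.

For the other terms, we count the triples that give a fixed character. Put $u_j=x^j-y^j+z^j\bmod p$. The character determines $u_1$, $u_2$, and the integer $h(x)-h(y)+h(z)$. The last quantity leaves at most $3p/k+1\le4p/k$ values of $u_3$. Modulo $p$,
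$$u_1^2-u_2=2(x-y)(z-y)\ne0,\qquad u_1^3-u_3=3(x-y)(z-y)(x+z).$$
So $(u_1,u_2,u_3)$ determines $x+z$, then $y$, and then $\{x,z\}$. Each character therefore arises from at most $8p/k$ triples.

By the Cauchy–Schwarz inequality, the expression (S15) is at most
$$\left(1+\sqrt{8p/k}\right)^2\|X\|_2^2\le60p/k.$$
The Fourier-transformed ensemble obeys the same bound. ∎

*Proof of Proposition 4.* Since $q$ is even, the integral formula for $B$ gives
$$\|B(O_U^{\otimes2})\|_q^q=\operatorname{tr}\big(X\,O_U^{\otimes2q}\big)$$
for a fixed $X$ with $\|X\|\le[2d(d+1)^2]^q\le d^{6q}$. Also $\|O^{\otimes2q}\|_1\le d^q$. Replacing the Haar measure by the approximate design thus changes the expectation by at most $d^{-q}$.

By Eq. (8) and $q\le d^{1/8}$, the expectation is at most $2d^3(Cd^{-1/4})^q$. Markov's inequality bounds the failure probability for one observable by $2d^{3-q/8}\le2/(dM)$. A union bound completes the proof. ∎

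### S6. Proof of Theorem 1

*Lower bounds.* Suppose $d$ is large and $M\ge d^{11}$. Apply Proposition 1 with $K=md$ and $1-\alpha=\max\{(d^{11}/M)^{1/d},1/d\}$. Then $\ell-C\ln d\le d\alpha\le\ell$. Since $m\ge d$,

$$V\ge(1-\ell/d)^2+\ell^2/m-o(1)\,(1+\ell^2/m),\tag{S16}$$

uniformly in $m$ and $M$. If instead $M<d^{11}$, then $\ell^2/m=o(1)$.

Unbiasedness gives $\|\psi_0\|_{\mathcal S}^2\ge\|\psi_0\|^2\ge1/4$ in all cases. Together with Eq. (S16), and with $\ell^2/m\le d$ for bounded $d$, this proves the lower bound in (a).

Under either hypothesis of (b), we have $\ell/d=o(1)(1+\ell^2/m)$. Equation (S16) and the last claim of Proposition 1 then give the lower bound in (b).

For the upper bounds, we may assume that every observable in the list has $\|O\|_2=1$.

*Upper bound in (a).* Bounded $d$ is covered by Eq. (2). Otherwise, take a 2-design made of $b\le\min\{m,7d\}$ bases.

If $\ln M\le d$, apply Eq. (10) with $k=\min\{\lfloor m/b\rfloor,d^2\}$ and $\tau=\ln(dM)$. Then $\lambda\le C(1+\ell^2/m)$, and the total failure probability over the list is at most $1/d$.

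If $\ln M>d$, then $\ell\ge d/2$. Use Proposition 3 with $k=\min\{p,\lfloor m/(18p)\rfloor\}$ when $m\ge18p$, and Eq. (2) otherwise.

*Upper bound in (b).* Let $\mathcal E$ be a complete set of MUBs, $k=m/(d+1)$, and $\tau=\ln(dM)$. By passing to subsequences, assume that $(\ln M)/d\to\beta\in[0,\infty]$.

**Case $\beta=0$.** Here $\ell=[1+o(1)]\ln M$. For $k\le d^2$, Eq. (11) and a union bound give the claim. For $k>d^2$, we have $\lambda=o(1)$. The derivation of Eq. (S13) holds for every $k$, so only $\operatorname{tr}\bar\Gamma$ needs a new bound. It is the average of $k$ independent variables $Z_j^2/d\in[0,d]$ with mean $O(1/d)$. Bernstein's inequality gives $\Pr\{\operatorname{tr}\bar\Gamma>\eta\}\le e^{-c\eta k/d}=o(1/M)$ for every fixed $\eta>0$. Equation (S12) then yields $3+o(1)$ for the whole list.

In the remaining cases, $k=o(d/\ln d)$. Put $\alpha=1-e^{-\beta}$, and let $\phi_{ji}$ be the states of the $j$th rotated copy. Then

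$$\operatorname{tr}[\rho A_{\mathcal E^{(k)}}(O)]=\frac{d+1}{k}\sum_js_j,\qquad s_j=\sum_i\operatorname{tr}(\rho\phi_{ji})[\operatorname{tr}(O\phi_{ji})]^2.$$

It suffices to show that $\sum_js_j\le\alpha^2+o(1)$ for all $\rho$ and all $O$ in the list. For every $j$, the 2-design identity gives

$$\sum_i[\operatorname{tr}(O\phi_{ji})]^2=1,\qquad\sum_i[\operatorname{tr}(\rho\phi_{ji})]^2\le2.\tag{S17}$$

Choosing one state from each copy gives $k$ independent Haar states, which can be realized as the normalized columns of a Ginibre matrix. There are $(d^2+d)^k=e^{o(d)}$ such choices. By (F1), with probability $1-o(1)$,

$$\max_{i_1,\dots,i_k}\Big\|\sum_j\phi_{ji_j}\Big\|\le1+o(1).\tag{S18}$$

**Case $\beta=\infty$.** Equations (S17) and (S18) give
$$\sum_js_j\le\sum_j\max_i\operatorname{tr}(\rho\phi_{ji})\le1+o(1)$$
for all $\rho$ and $O$ simultaneously.

**Case $0<\beta<\infty$.** Since $\|\phi+\phi'\|=1+|\langle\phi|\phi'\rangle|$, Eq. (S18) shows that states from different copies have overlap $o(1)$. Distinct states within a copy have overlap at most $d^{-1/2}$.

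Fix $0<\eta<1-\alpha$. Every $O$ obeys $|O|\le P+\eta I$ for some projector $P$ of rank at most $\eta^{-2}$. By Eq. (S1) and a union bound, with probability $1-o(1)$ the whole list satisfies

$$\max_{j,i}|\operatorname{tr}(O\phi_{ji})|\le\alpha+2\eta.\tag{S19}$$

Equations (S13) and (S14), with $\epsilon=1/2$, also hold for the whole list with probability at least $1-1/d$. As $\tau=O(d)$ and $\lambda=O(d/k)$, they give $\sum_jH_j=o(d)$ and $\sum_jZ_j\le C_\beta d$. We split $\sum_js_j$ into three parts.

1. Since $s_j\le(2/d)(3+H_j+Z_j^2/d)$, the copies with $Z_j\le\eta d$ contribute at most $2C_\beta\eta+o(1)$.
2. At most $C_\beta/\eta$ copies remain. In each of them, the outcomes with $|\operatorname{tr}(O\phi_{ji})|\le\eta^2$ contribute at most $\sqrt2\eta^2$, by Eq. (S17). Their total is at most $\sqrt2C_\beta\eta$.
3. By Eq. (S17), at most $C_\beta\eta^{-5}$ outcomes are left. Their pairwise overlaps are $o(1)$, so the sum of their projectors has norm at most $1+o(1)$. By Eq. (S19), they contribute at most $(\alpha+2\eta)^2+o(1)$.

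Letting $\eta\downarrow0$ gives $\sum_js_j\le\alpha^2+o(1)$, which completes the proof of Theorem 1. ∎
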